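# ON THE COMPLEXITY OF UNIQUENESS OF LAGRANGE MULTIPLIERS AND OF NESTED SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of deciding, from rational first-order data, whether the Lagrange multiplier of a semidefinite program is unique. This problem, the verification of Shapiro's sufficient condition for uniqueness, and general semidefinite feasibility are equivalent under polynomial-time many-one reductions. The equivalence comes from a general theorem. Suppose that a decision problem can be solved by polynomially many real arithmetic operations, sign tests and exact least-norm solutions of semidefinite systems, using only rational constants. The coefficients of each system may depend on the solutions of earlier ones. Then the problem reduces in polynomial time to a single strict linear matrix inequality with rational coefficients, and to a single instance of Shapiro's condition. In particular, Turing reducibility and many-one reducibility to semidefinite feasibility coincide.

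**Key words.** Lagrange multipliers, semidefinite programming, strict constraint qualification, facial reduction, computational complexity

**AMS subject classifications.** 90C22, 90C46, 90C60, 68Q15

## 1. Introduction.

We are concerned with the semidefinite program

$$\min_{x\in\mathbb R^m} f(x)\quad\text{subject to}\quad G(x)\succeq 0,\tag{1.1}$$

where $f$ and the symmetric matrix $G$ are continuously differentiable in $x$. We write $\mathcal S_n$ for the space of real symmetric matrices of order $n$, and $A\bullet B=\operatorname{tr}AB$. Let $x_0$ be feasible, and let the $n\ge1$ columns of $E$ form a basis of the null space of $G(x_0)$. Put $H_i=E^T[\partial G(x_0)/\partial x_i]E$ and $b=\nabla f(x_0)$. The Lagrange multipliers at $x_0$ are the matrices $-E\Theta E^T$ with $\Theta$ in

$$M=\{\Theta\in\mathcal S_n:\ \Theta\succeq0,\ H_i\bullet\Theta=b_i,\ i=1,\dots,m\}.\tag{1.2}$$

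We call the elements of $M$ *multipliers*, and $(H_1,\dots,H_m,b)$ the *data*.

Let $N=\{Z\in\mathcal S_n: H_i\bullet Z=0,\ i=1,\dots,m\}$. Let $\Theta_0\in M$, and let the columns of $U$ form a basis of $\operatorname{Ker}\Theta_0$. Shapiro [16] proved that $M=\{\Theta_0\}$ if

$$Z\in N,\quad U^TZU\succeq0\quad\Longrightarrow\quad Z=0.\tag{1.3}$$

This is condition (2.6) of [16], now often called the strict Robinson constraint qualification. It amounts to a linear independence condition together with one strict linear matrix inequality (LMI) [16, Proposition 3.1]. Its role in sensitivity analysis is described in [8].

For polyhedral constraints the corresponding condition is also necessary [10], and uniqueness is decided by linear programming. For (1.1), condition (1.3) is necessary when $\Theta_0$ is nonsingular, but not in general. Exact criteria have been obtained by facial reduction [5]; see [7] and [18, section 2.2]. They involve a sequence of semidefinite programs, in which the coefficients of each are computed from an exact solution of its predecessor. Solutions of rational semidefinite programs can already have exponential algebraic degree [12]. One may therefore ask how difficult uniqueness really is, and whether such nested criteria can express more than the single test (1.3).

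We answer both questions for rational data. Let SDF denote the problem of deciding whether an LMI with rational coefficients has a real solution. Unless stated otherwise, a *reduction* is a polynomial-time many-one reduction in the Turing model.

Our main result concerns real-number machines that have rational constants and can call an exact solver returning the least-norm solution of an LMI with real coefficients. Every decision problem that such a machine solves in polynomial time reduces to one strict rational LMI (Theorem 2.4), and to one instance of (1.3) (Theorem 3.1). It follows that uniqueness, condition (1.3) and SDF all reduce to one another (Theorem 3.2). In particular, the data can be transformed in polynomial time so that the original multiplier is unique *if and only if* (1.3) holds for the transformed data.

We do not decide whether SDF is solvable in polynomial time. The programs we construct can be extremely ill conditioned, and they are not proposed as a numerical method.

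The closest earlier results are the following.

- Ramana [14] constructed an exact dual of polynomial size, which shows that SDF reduces to its complement. Bounds on the size of solutions were given by Porkolab and Khachiyan [13].
- Tarasov and Vyalyi [19] reduced the comparison of numbers given by arithmetic circuits to SDF. From them we take the idea of writing a value as a difference of two monotone computations and comparing the two by duality.
- Bodirsky, Loho and Skomra [4] reduced simple stochastic games to SDF.
- Lourenço, Muramatsu and Tsuchiya [11] solve an arbitrary semidefinite program by a sequence of calls to an oracle for primal and dual strictly feasible programs. That oracle receives and returns exact real numbers. For decision problems our result needs one call, with rational input and one bit of output.
- For computation with arithmetic alone, related closure properties appear in [1, 9]. Replacing limits by numbers obtained through repeated squaring is a standard device; see, e.g., [6].

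The new difficulty is that a computed number may be a *coefficient* of a later program, where it multiplies an unknown. Our main tool is an LMI that is linear jointly in the coefficients and the unknowns of a regularized program (Proposition 2.1). It allows any number of programs to be nested at polynomial cost.

We close this section with two known facts, in the form in which they will be used.

PROPOSITION 1.1. *Let $P(z)=P_0+\sum_j z_jP_j$ be positive definite for some $z$. Suppose that the linear function $c\cdot z$ has bounded lower level sets on $\{z:P(z)\succeq0\}$. Then*

$$z\ne0,\quad \sum_jz_jP_j\succeq0\quad\Longrightarrow\quad c\cdot z>0.\tag{1.4}$$

*Moreover,*

$$\min\{c\cdot z:P(z)\succeq0\}=\max\{-P_0\bullet Y:\ Y\succeq0,\ P_j\bullet Y=c_j\text{ for all }j\ge1\},$$

*and the problem on the right has a positive definite feasible point.*

*Proof.* A vector violating (1.4) would be a recession direction of a nonempty level set. The equality is the duality theorem under the Slater condition. If $c$ were not in the convex cone $\{(P_j\bullet Y)_{j\ge1}:Y\succ0\}$, separation would produce a vector violating (1.4). ∎

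We say that a property of $t=(t_1,\dots,t_k)$ holds *eventually* if it holds for all large $t_k$, then for all large $t_{k-1}$, and so on down to $t_1$. Each threshold may depend on the variables already chosen. Finitely many properties that hold eventually hold simultaneously at some point. The *iterated limit* of a function $h$ is $\lim_{t_k\to\infty}\cdots\lim_{t_1\to\infty}h(t)$. If it is positive, then $h>0$ eventually.

PROPOSITION 1.2. *There is an absolute integer constant $\kappa$ with the following property. Consider an existential formula over the reals, with free variables $t_1,\dots,t_k$ and bit length at most $\ell\ge2$, whose polynomials have rational coefficients and degree at most three. Put*

$$D=2^{\ell^\kappa},\qquad t_k^*=2^D,\qquad t_j^*=(t_{j+1}^*)^D\quad(j<k).\tag{1.5}$$

*If the formula holds eventually, then it holds at $t^*$.*

*Proof.* By quantifier elimination [2, Theorem 14.16], the formula is equivalent to a Boolean combination of sign conditions on finitely many nonzero integer polynomials in $t$, whose degrees and coefficient bit lengths are at most $2^{\ell^{O(1)}}$. Choose $\kappa$ so that the degrees are less than $D$ and the coefficients are less than $2^{D-1}$ in absolute value.

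Order the monomials lexicographically, with $t_1$ the most significant variable. By induction on $k$, each polynomial eventually has the sign of its leading coefficient. At $t^*$ the monomials become distinct powers of $2^D$, arranged in the same order. By the bound on the coefficients, the leading term determines the sign there too. Hence $t^*$ has the same sign vector as some point at which the formula holds. ∎

Only the bounds from quantifier elimination are used; the elimination is never carried out. The numbers $t_j^*$ and $1/t_j^*$ are obtained from $2$ and $1/2$ by at most $k\ell^\kappa$ squarings.

## 2. Basic results.

A *pencil* of order $n$ is a tuple $A=(A_0,\dots,A_m)$ of matrices in $\mathcal S_n$, where $m=0$ is allowed. We put $A(x)=A_0+\sum_{i=1}^m x_iA_i$ and $\|A\|^2=\sum_{i=0}^m A_i\bullet A_i$. Consider the function

$$\psi(A)=\min_{x\in\mathbb R^m}\{\|x\|^2+\lambda_{\max}(A(x))\}.$$

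The optimality conditions of this strongly convex problem show that $w=\psi(A)$ iff there exist a vector $x$, a number $y$ and square matrices $V,W$ such that

$$\begin{gathered} yI-A(x)=VV^T,\qquad V^TW=0,\qquad \operatorname{tr}WW^T=1,\\ 2x_i+A_i\bullet WW^T=0\quad(i=1,\dots,m),\qquad w=\|x\|^2+y.\end{gathered}\tag{2.1}$$

In particular, the minimizer satisfies $\|x\|\le\|A\|/2$. Using the minimizer for one pencil as a trial point for another gives

$$|\psi(A)-\psi(A')|\le(1+\max\{\|A\|,\|A'\|\})\,\|A-A'\|.\tag{2.2}$$

The function $\psi$ is not convex, but it becomes semidefinite representable when a quadratic form is added. Let $q=n(n+1)/2$. For $1\le i\le m$ and $1\le j\le l\le n$, let $a_{ijl}$ be the $(j,l)$ entry of $A_i$. Let $J_{jl}$ be the matrix with ones in positions $(j,l)$ and $(l,j)$ and zeros elsewhere. Put

$$Q(A)=\frac q4\sum_{i,j,l}a_{ijl}^2 .$$

PROPOSITION 2.1. *Let $n\ge2$. Then $\psi(A)+Q(A)\le y$ iff there exist $x\in\mathbb R^m$ and numbers $r^\pm_{ijl}$ such that*

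$$\begin{pmatrix}q& x_i\pm qa_{ijl}/2\\ x_i\pm qa_{ijl}/2& r^\pm_{ijl}\end{pmatrix}\succeq0\quad\text{for all }i,j,l,\tag{2.3}$$

$$2(yI-A_0)\succeq\sum_{i,j,l}\big[r^+_{ijl}(I+J_{jl})+r^-_{ijl}(I-J_{jl})\big].\tag{2.4}$$

*These are LMIs jointly in $(A,y,x,r)$. For every $A$ they can be satisfied strictly by some $(y,x,r)$. If $(A,y)$ stays in a bounded set, then so do all solutions $(x,r)$.*

*Proof.* Condition (2.3) says that $r^\pm_{ijl}\ge(x_i\pm qa_{ijl}/2)^2/q$. Since $I\pm J_{jl}\succeq0$, the system is solvable for a given $x$ iff (2.4) holds with equality in these bounds. In that case

$$r^+_{ijl}+r^-_{ijl}=2\big(x_i^2/q+qa_{ijl}^2/4\big),\qquad r^+_{ijl}-r^-_{ijl}=2x_ia_{ijl}.$$

There are $q$ pairs $(j,l)$, so (2.4) becomes $(y-\|x\|^2-Q(A))I\succeq A(x)$. This proves the equivalence.

For strict feasibility take $x=0$, then $r$ large, then $y$ large. Finally, $r\ge0$ and $\operatorname{tr}(I\pm J_{jl})\ge1$. Taking traces in (2.4) therefore bounds $r$, and then (2.3) bounds $x$. ∎

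A *chain* is a list $A^1,\dots,A^s$, where $A^k(\cdot)$ is a pencil of order at least two whose entries are affine functions of $k-1$ variables, with rational coefficients. Its *values* are defined recursively by

$$w_k=\psi\big(A^k(w_1,\dots,w_{k-1})\big),\qquad k=1,\dots,s.$$

All matrices of $A^k$ may depend on the earlier values.

THEOREM 2.2. *From a chain one can construct in polynomial time*

(i) *a linear semidefinite program with rational coefficients whose optimal value is exactly $w_s$, and*

(ii) *a rational basis of a space $L$ of symmetric matrices that contains no nonzero positive semidefinite matrix if $w_s>0$, and contains a positive definite matrix if $w_s<0$.*

*Proof.* For $\omega\in\mathbb R^{k-1}$ put

$$Q_k(\omega)=Q(A^k(\omega)),\qquad F_k(\omega)=\psi(A^k(\omega))+Q_k(\omega).$$

We first replace these functions by monotone ones. Let $K\ge1$ be an integer, of polynomial bit length, that bounds the sum of the absolute values of all coefficients in the chain. Then

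$$\|A^k(\omega)\|\le K(1+\|\omega\|_1),\qquad \|A^k(\omega)-A^k(\omega')\|\le K\|\omega-\omega'\|_1 .$$

Put $C=(2+\bar q)K^2$, where $\bar q$ is the largest $q$ occurring in the chain. By (2.2) and $\psi(0)=0$, each $\Phi\in\{F_k,Q_k\}$ satisfies

$$|\Phi(0)|\le C,\qquad |\Phi(\omega)-\Phi(\omega')|\le C\big(1+\max\{\|\omega\|_1,\|\omega'\|_1\}\big)\|\omega-\omega'\|_1.\tag{2.5}$$

For $u,v\in\mathbb R^{k-1}$ define

$$\sigma(u,v)=1+\sum_{j<k}(u_j+v_j),\qquad \widetilde\Phi(u,v)=\Phi(u-v)+C\sigma(u,v)^2 .$$

Let $0\le(u,v)\le(u',v')$ componentwise, with corresponding sums $\sigma\le\sigma'$. By (2.5),

$$|\Phi(u'-v')-\Phi(u-v)|\le C\sigma'(\sigma'-\sigma)\le C(\sigma'^2-\sigma^2).$$

Thus $\widetilde\Phi$ is nondecreasing on the nonnegative orthant. It is also nonnegative there, since $\widetilde\Phi(0,0)\ge0$.

Now consider the following system in $u,v\in\mathbb R^s$, where $u_{<k}=(u_1,\dots,u_{k-1})$:

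$$u_k\ge\widetilde F_k(u_{<k},v_{<k}),\qquad v_k\ge\widetilde Q_k(u_{<k},v_{<k}),\qquad k=1,\dots,s.\tag{2.6}$$

Let $(\bar u,\bar v)$ be the solution with equality throughout. Induction on $k$ gives $\bar u_k-\bar v_k=w_k$. By monotonicity, it also shows that every solution satisfies

$$(u,v)\ge(\bar u,\bar v)\ge0.\tag{2.7}$$

Next we express (2.6) by LMIs. For each $k$ introduce new variables $(y_k,x^k,r^k)$. Impose (2.3) and (2.4) on them, with $A=A^k(u_{<k}-v_{<k})$. Also impose

$$u_k-y_k\ge C\sigma(u_{<k},v_{<k})^2,\qquad v_k\ge Q_k(u_{<k}-v_{<k})+C\sigma(u_{<k},v_{<k})^2.\tag{2.8}$$

The right-hand sides in (2.8) are sums of squares of rational affine functions with positive rational weights. By Schur complements, (2.8) is a pair of rational LMIs. Collect all the constraints into one LMI

$$P(z)=P_0+\sum_jz_jP_j\succeq0 .$$

It has polynomial size. By Proposition 2.1, its solution set projects onto that of (2.6).

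This LMI is strictly feasible. Indeed, for $k=1,\dots,s$ in turn we can satisfy (2.3) and (2.4) strictly and then take $u_k$ and $v_k$ large. Moreover, $F_k(u_{<k}-v_{<k})\le y_k\le u_k$ on the solution set. Hence, by Proposition 2.1, $z$ is bounded whenever $(u,v)$ is.

Define two linear functions of $z$ by

$$c\cdot z=u_s+\sum_{k=1}^s(u_k+v_k),\qquad c'\cdot z=v_s+\sum_{k=1}^s(u_k+v_k).$$

By (2.7), both have bounded lower level sets on the solution set, and both are minimal when $(u,v)=(\bar u,\bar v)$. The difference of their minima is $\bar u_s-\bar v_s=w_s$. Applying Proposition 1.1 to $c'$, we obtain

$$w_s=\min\{c\cdot z+P_0\bullet Y:\ P(z)\succeq0,\ Y\succeq0,\ P_j\bullet Y=c_j'\text{ for all }j\ge1\}.\tag{2.9}$$

This proves (i). Problem (2.9) has a feasible point $(\hat z,\hat Y)$ with $P(\hat z)\succ0$ and $\hat Y\succ0$.

Let $L$ consist of the block diagonal matrices

$$\operatorname{diag}\Big(\tau,\ \ \tau P_0+\sum_jz_jP_j,\ \ Y,\ \ -c\cdot z-P_0\bullet Y\Big),\tag{2.10}$$

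where $(\tau,z,Y)$ satisfies $P_j\bullet Y=\tau c'_j$ for all $j\ge1$. A rational basis of $L$ is found by Gaussian elimination.

If $w_s<0$, move a minimizer of (2.9) slightly toward $(\hat z,\hat Y)$ and take $\tau=1$. The matrix (2.10) is then positive definite.

Let $w_s>0$, and suppose that (2.10) is positive semidefinite. If $\tau>0$, division by $\tau$ gives a feasible point of (2.9) with nonpositive objective value, which is impossible. Hence $\tau=0$. By (1.4) we have $c\cdot z\ge0$, with equality only for $z=0$. Also $P_0\bullet Y=P(\hat z)\bullet Y\ge0$, with equality only for $Y=0$. The last block of (2.10) therefore forces $z=0$ and $Y=0$. ∎

We now pass from $\psi$ to exact solutions of arbitrary LMIs, for which no regularity is assumed. For a real pencil $A$, define $\operatorname{sol}(A)\in\mathbb R\times\mathbb R^m$ as follows. If $\{x:A(x)\succeq0\}$ is nonempty and $\bar x$ is its point of least Euclidean norm, then $\operatorname{sol}(A)=(1,\bar x)$. Otherwise $\operatorname{sol}(A)=(0,0)$.

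This mapping is discontinuous. To approximate it, take $\rho,R>0$, let $e_i$ be the coordinate vectors, and put

$$\varphi(p)=\min_x\big\{\|x\|^2-2p\cdot x+\rho\max\{0,\lambda_{\max}(-A(x))\}\big\},$$

$$\begin{gathered}\chi=\min\{1,\max\{0,2-\varphi(0)/R\}\},\qquad \eta_i=\frac\rho2\big[\varphi(0)-\varphi(e_i/\rho)\big],\\ \xi_i=\min\{R\chi,\max\{-R\chi,\eta_i\}\}.\end{gathered}\tag{2.11}$$

The number $\varphi(p)$ is the value of $\psi$ at the pencil $x\mapsto\operatorname{diag}(0,-\rho A(x))-2(p\cdot x)I$. In particular, for fixed $\rho$ and $R$ the pair $(\chi,\xi)$ is continuous in $A$.

PROPOSITION 2.3. *For every real pencil $A$,*

$$\lim_{R\to\infty}\lim_{\rho\to\infty}(\chi,\xi)=\operatorname{sol}(A).$$

*Proof.* Let $x_\rho$ be the minimizer defining $\varphi(0)$. By strong convexity, the function minimized there is at least $\varphi(0)+\|x-x_\rho\|^2$. Consequently

$$\varphi(0)-2p\cdot x_\rho-\|p\|^2\le\varphi(p)\le\varphi(0)-2p\cdot x_\rho,$$

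and so $|\eta_i-(x_\rho)_i|\le1/(2\rho)$.

The number $\varphi(0)$ is nondecreasing in $\rho$. If it is bounded by $\beta$, then $\|x_\rho\|^2\le\beta$ and $A(x_\rho)\succeq-(\beta/\rho)I$. In that case $x_\rho$ has cluster points as $\rho\to\infty$, and each is a solution of the LMI with squared norm at most $\beta$.

If the LMI has no solution, it follows that $\varphi(0)\to\infty$. For each $R$ we then have $(\chi,\xi)=(0,0)$ for all large $\rho$.

Otherwise we can take $\beta=\|\bar x\|^2$. Then $x_\rho\to\bar x$, $\eta\to\bar x$ and $\varphi(0)\to\|\bar x\|^2$. The inner limit exists for every $R$, and it equals $(1,\bar x)$ when $R\ge1+\|\bar x\|^2$. ∎

A *semidefinite circuit* is a finite list of instructions. Each instruction does one of the following:

- it introduces a rational constant, or one of finitely many positive parameters $\pi_1,\dots,\pi_\nu$;
- it adds, subtracts or multiplies two earlier results;
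- it applies $\operatorname{sol}$ to a pencil whose entries are earlier results.

One result is designated as the output. The *value* of the circuit is the iterated limit of its output in $(\pi_1,\dots,\pi_\nu)$, if this limit exists. When $\nu=0$ the value is the output itself. Parameters will be needed only in Proposition 3.3.

THEOREM 2.4. *Given a semidefinite circuit with value $1$ or $-1$, one can construct in polynomial time a rational basis of a space $L$ of symmetric matrices such that*

(i) *if the value is $1$, then $L$ contains no nonzero positive semidefinite matrix;*

(ii) *if the value is $-1$, then $L$ contains a positive definite matrix.*

*Proof.* Suppose that $\operatorname{sol}$ is applied $g$ times. Replace its $j$th application by (2.11), with new parameters $\rho_j,R_j$. Denote the resulting output by $h(t)$, where

$$t=(\rho_1,R_1,\dots,\rho_g,R_g,\pi_1,\dots,\pi_\nu).$$

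Let $h_j$ be the output obtained when the first $j$ applications are exact and the others are replaced. Thus $h_0=h$, and $h_g$ is the original output. In the computation of $h_{j-1}$, the pencil entering the $j$th application does not depend on $\rho_j$ or $R_j$. When the later parameters are fixed, all subsequent instructions are continuous. Proposition 2.3 therefore gives

$$\lim_{R_j\to\infty}\lim_{\rho_j\to\infty}h_{j-1}=h_j .$$

Hence the iterated limit of $h$ is the value of the circuit.

The function $h$ is computed from rational constants, the coordinates of $t$ and their reciprocals by polynomially many operations $+$, $-$, $\times$, $\max$ and $\psi$. All of these can be performed in a chain. Indeed, for pencils of order two,

$$a=\psi(aI),\qquad \max\{a,a'\}=\psi(\operatorname{diag}(a,a')),\qquad -a^2=\psi(0,2aI),\tag{2.12}$$

where $m=0$ in the first two formulas and $m=1$ in the third. Products are obtained from $4aa'=(a+a')^2-(a-a')^2$.

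Introduce a variable for every intermediate result. Describe each reciprocal by a bilinear equation and each value of $\psi$ by (2.1). In this way each of the statements "$t>0$ and $h(t)>0$" and "$t>0$ and $h(t)<0$" becomes an existential formula of degree at most three. A common bound $\ell$ on their lengths is polynomial in the size of the circuit.

The first statement holds eventually if the value is $1$, and the second if it is $-1$. By Proposition 1.2, $h(t^*)$ is nonzero and has the sign of the value.

The coordinates of $t^*$ and their reciprocals are obtained by polynomially many squarings. By (2.12), we can thus write down in polynomial time a chain whose last value is $h(t^*)$. It remains to apply Theorem 2.2(ii). ∎

The two alternatives are distinguished by the single strict LMI $Z\in L$, $Z\succ0$. Each of them persists under sufficiently small perturbations of the basis of $L$. This is so even if the systems solved by the circuit are weakly infeasible or have no strictly feasible point.

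By a *semidefinite machine* we mean a real-number machine in the sense of [3], with rational constants only, that has one additional instruction. This instruction reads a real pencil $A$ and writes $\operatorname{sol}(A)$, at a cost equal to the number of entries read and written. Let $\mathfrak S$ be the class of decision problems, with inputs encoded in binary, that such machines solve in polynomial time. This class is closed under complementation.

The usual simulation of machines by circuits [3] applies here. The test $a\ge0$ is an application of $\operatorname{sol}$ with $m=0$ and $n=1$. The quotient $a'/a$ is obtained by applying $\operatorname{sol}$ to $\operatorname{diag}(ax-a',a'-ax)$, which is defined even when $a=0$. A computation of cost $T$ involves polynomially many cells, and its control state can be stored in variables with values $0$ and $1$. At each step, a circuit computes the result of every possible instruction, including a call of $\operatorname{sol}$ for each pair of dimensions up to $T$. It then selects the correct result by multiplying by indicators and adding. This circuit can be written down in time polynomial in $T$ and the number of inputs, and it is valid for real inputs as well.

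COROLLARY 2.5. *The following properties of a decision problem are equivalent.*

(i) *It reduces to* SDF.

(ii) *It is solved in polynomial time by a Turing machine with an oracle for* SDF.

(iii) *It belongs to $\mathfrak S$.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii). Assume (iii). Given an input, construct a circuit with output $-1$ if the answer is yes and $1$ otherwise. By Theorem 2.4, the answer is yes iff the rational system $Z\in L$, $Z\succeq I$ is feasible. ∎

## 3. Applications and an example.

We return to Lagrange multipliers. The first result shows that every problem in $\mathfrak S$ is a uniqueness question, even for linear programs of the form (1.1) that have a known Slater point, a known optimal solution and a known multiplier of rank one.

THEOREM 3.1. *For every problem in $\mathfrak S$ there is a polynomial-time algorithm that transforms an input into a program*

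$$\min\ b\cdot x\quad\text{subject to}\quad\sum_{i=1}^m x_iH_i\succeq0\tag{3.1}$$

*with rational coefficients and the following properties.*

(i) *The matrices have order at least two, $H_1=I$, the point $x_0=0$ is optimal, and $\Theta_0=e_1e_1^T$ is a multiplier at $x_0$.*

(ii) *If the answer is yes, then* (1.3) *holds, so that $\Theta_0$ is the only multiplier.*

(iii) *If the answer is no, then there is also a positive definite multiplier.*

*There is a second such algorithm for which* (i) *holds, $\Theta_0$ is always the only multiplier, and* (1.3) *holds iff the answer is yes.*

*Proof.* Apply Theorem 2.4 to a circuit with output $1$ for yes and $-1$ for no. Put

$$N=\{\operatorname{diag}(-\operatorname{tr}Z,\ Z):Z\in L\}.$$

All matrices in $N$ have trace zero. We can therefore compute a rational basis $H_1=I,H_2,\dots,H_m$ of $N^\perp$. Let $b_i=H_i\bullet\Theta_0$. The objective of (3.1) is then the first diagonal entry of the constraint matrix, which gives (i). The multipliers are the positive semidefinite matrices in $\Theta_0+N$.

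Condition (1.3) says precisely that $L$ contains no nonzero positive semidefinite matrix. This proves (ii). If $Z\in L$ is positive definite, then so is $\Theta_0+\varepsilon\operatorname{diag}(-\operatorname{tr}Z,Z)$ for small $\varepsilon>0$. This proves (iii).

For the second algorithm use the same construction with the space

$$N=\left\{\operatorname{diag}\left(\begin{pmatrix}-\operatorname{tr}Z&\operatorname{tr}Z\\ \operatorname{tr}Z&0\end{pmatrix},\ Z\right):Z\in L\right\}.$$

Its elements have trace zero, and (1.3) has the same meaning as before. If a matrix in $\Theta_0+N$ is positive semidefinite, its zero diagonal entry forces $\operatorname{tr}Z=0$. Since $Z\succeq0$, we get $Z=0$. ∎

For the converse reductions we need a routine for semidefinite machines. Given a real basis of a space $L\subset\mathcal S_n$, start with $Z=0$. Compute a matrix $U$ whose columns form a basis of $\operatorname{Ker}Z$, and call the solver on the system

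$$Z'\in L,\qquad Z'\succeq0,\qquad \operatorname{tr}U^TZ'U\ge1.$$

If it has a solution, replace $Z$ by $Z+Z'$ and repeat. The null space shrinks each time, so the routine stops after at most $n+1$ calls. Denote its result by $Z(L)$. Every positive semidefinite matrix in $L$ vanishes on $\operatorname{Ker}Z(L)$.

When $M\ne\emptyset$, facial reduction of (1.2) can be described as follows. Put $L_0=\{\sum_iy_iH_i:b\cdot y=0\}$. As long as $Z(L_j)\ne0$, put $L_{j+1}=U_j^TL_jU_j$, where the columns of $U_j$ form a basis of $\operatorname{Ker}Z(L_j)$. The number of steps is the *singularity degree* of (1.2), which governs its Hölder error bounds (cf. [17]). By the theorem of the alternative, it is zero iff $M$ contains a positive definite matrix.

A problem is *complete* for $\mathfrak S$ if it belongs to $\mathfrak S$ and every problem in $\mathfrak S$ reduces to it.

THEOREM 3.2. *For rational data, deciding each of the following statements is complete for $\mathfrak S$. In particular, these problems and* SDF *all reduce to one another.*

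(a) *There is exactly one multiplier.*

(b) *There is a multiplier satisfying* (1.3).

(c) *There is a strictly complementary, that is, positive definite, multiplier.*

(d) *Robinson's constraint qualification* [15] *holds, that is, $N$ contains no nonzero positive semidefinite matrix.*

(e) *The set $M$ is nonempty and has dimension at most a given integer $d$.*

(f) *The set $M$ is nonempty and* (1.2) *has singularity degree at most a given integer $d$.*

*Proof.* We first prove membership in $\mathfrak S$. Apply the routine to the space

$$\{\operatorname{diag}(\tau,\Theta):\ H_i\bullet\Theta=\tau b_i,\ i=1,\dots,m\},$$

and let $\operatorname{diag}(\tau,\Theta)$ be the result. Then $M\neq\emptyset$ iff $\tau>0$. In that case $\widehat\Theta=\Theta/\tau$ is a multiplier whose range contains the range of every multiplier.

Let the columns of $U$ form a basis of $\operatorname{Ker}\widehat\Theta$. The affine hull of $M$ is $\widehat\Theta+\{Z\in N:ZU=0\}$. Hence (a), (c) and (e) are decided by linear algebra.

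A multiplier satisfying (1.3) is unique and so equals $\widehat\Theta$. Thus, when $M\ne\emptyset$, statement (b) holds iff $Z\mapsto U^TZU$ is injective on $N$ and $Z(U^TNU)=0$. Statement (d) means that $Z(N)=0$. Statement (f) is decided by carrying out facial reduction, which has at most $n$ steps.

For hardness, the first algorithm of Theorem 3.1 reduces any problem in $\mathfrak S$ to (a), to (b), and to (e) with $d=0$. Applied to the complementary problem, it gives reductions to (c) and to (f) with $d=0$. For (d), use Theorem 2.4, take a basis of $L^\perp$ as the matrices $H_i$, and put $b=0$. The statement about SDF follows from Corollary 2.5. ∎

Consequently, a polynomial-time test for uniqueness, or for (1.3), exists iff SDF is solvable in polynomial time. By [19] and [4], such a test would also compare numbers given by arithmetic circuits, and solve simple stochastic games, in polynomial time.

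For linear programs of the form (1.1), the point $x_0$ need not be given and need not be rational. Questions of sensitivity can be treated as well.

PROPOSITION 3.3. *The following problems belong to $\mathfrak S$, and hence reduce to a single instance of* (1.3).

(i) *Given a linear semidefinite program with rational coefficients and one of the statements* (a)–(f), *decide whether the program has an optimal solution and the statement holds at its optimal solution of least norm.*

(ii) *Given a linear semidefinite program whose coefficients are rational polynomials in $\varepsilon$, and a rational number $\gamma>0$, decide whether the least-norm optimal solution $x(\varepsilon)$ exists for all small $\varepsilon\ge0$ and satisfies $\|x(\varepsilon)-x(0)\|=O(\varepsilon^\gamma)$ as $\varepsilon\downarrow0$.*

*Proof.* Ramana's dual [14] of a real linear semidefinite program is a semidefinite program that can be written down in polynomially many arithmetic operations. It satisfies weak duality, and it attains the primal optimal value whenever that value is finite.

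Call the solver on the primal constraints, the constraints of this dual, and the equation between the two objectives. This decides whether an optimal solution exists and, if so, gives the optimal value. A second call gives the optimal solution of least norm. The algorithms in the proof of Theorem 3.2 accept real data, so (i) follows.

For (ii), write $\gamma=\gamma_1/\gamma_2$ with positive integers $\gamma_1,\gamma_2$. Construct a circuit with two parameters which puts $\varepsilon=1/\pi_1$. It outputs $1$ if $x(0)$ and $x(\varepsilon)$ exist and

$$\|x(\varepsilon)-x(0)\|^{2\gamma_2}\le\pi_2\,\varepsilon^{2\gamma_1},$$

and outputs $-1$ otherwise. The powers are computed by repeated squaring.

For fixed $\pi_2$, the set of $\pi_1$ giving output $1$ is semialgebraic. Hence the limit as $\pi_1\to\infty$ exists, and it is nondecreasing in $\pi_2$. The circuit therefore has value $1$ or $-1$, and the value is $1$ exactly when the property in (ii) holds. By Theorem 2.4, one call to an oracle for SDF determines this value. ∎

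Under strict complementarity, uniqueness is a question of linear algebra [16]. It remains tractable when strict complementarity fails by a bounded amount.

PROPOSITION 3.4. *Fix an integer $d$. Given rational data and a rational multiplier $\Theta_0$ with $\dim\operatorname{Ker}\Theta_0\le d$, uniqueness can be decided in polynomial time.*

*Proof.* After a rational congruence we have $\Theta_0=\operatorname{diag}(\Theta_{11},0)$ with $\Theta_{11}\succ0$. Partition $Z$ accordingly. By Schur complements, $\Theta_0+\varepsilon Z\succeq0$ for some $\varepsilon>0$ iff $Z_{22}\succeq0$ and $Z_{12}$ vanishes on $\operatorname{Ker}Z_{22}$. We must decide whether $N$ contains a nonzero matrix of this kind.

The case $Z_{22}=0$ is settled by Gaussian elimination. The other case occurs iff there are a symmetric matrix $S$ and a square matrix $X$, of the same order as $Z_{22}$, such that

$$S\succeq0,\qquad S\ne0,\qquad SX=0,\qquad S+XX^T\succ0,\tag{3.2}$$

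and the linear system $Z\in N$, $Z_{22}=S$, $Z_{12}X=0$ is solvable. Indeed, (3.2) makes the columns of $X$ span $\operatorname{Ker}S$.

Solvability means that the coefficient matrix and the augmented matrix have equal ranks. Their entries are affine in the at most $2d^2$ entries of $S$ and $X$. The rank of a real matrix $T$ is determined by which coefficients of the characteristic polynomial of $T^TT$ vanish. Since $d$ is fixed, these coefficients can be computed as polynomials in $(S,X)$ in polynomial time, by interpolation. We arrive at an existential sentence of polynomial length and degree in a fixed number of variables. Such sentences are decidable in polynomial time [2, Chapter 13]. ∎

Our reductions depend on the bit length of the input, through (1.5). The following example shows that they cannot be replaced by a transformation that is continuous in the data.

*Example* 3.1. Let $n=2$, $\Theta_0=\operatorname{diag}(1,0)$, $b=(1,0)$, $H_1=I$ and

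$$H_2=\begin{pmatrix}0&-\varepsilon/2\\-\varepsilon/2&1\end{pmatrix}.$$

The space $N$ is spanned by

$$Z_\varepsilon=\begin{pmatrix}-1-\varepsilon&1\\1&\varepsilon\end{pmatrix}.$$

For $\varepsilon=0$ the multiplier $\Theta_0$ is unique, although (1.3) fails. For $\varepsilon\ne0$ it is not unique, since $\Theta_0+\delta Z_\varepsilon\succ0$ for small $\delta$ of the same sign as $\varepsilon$.

On the other hand, by compactness of the unit sphere, condition (1.3) at $e_1e_1^T$ persists under small changes of the matrices $H_i$. Therefore no program (3.1) with multiplier $e_1e_1^T$ and coefficients continuous in $\varepsilon$ can satisfy (1.3) exactly when the multiplier of this example is unique. For rational $\varepsilon$, Theorems 3.1 and 3.2 nevertheless produce a program with this property in polynomial time.
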